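# Without Self-Support, Relaxation Labeling Can Have an Asymptotically Stable Ambiguous Labeling at Order Three but Not at Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelillo proved that strictly consistent labelings are asymptotically stable under the Rosenfeld-Hummel-Zucker algorithm, for compatibilities of any order. We determine the order at which the converse breaks down, for models in which supports are positive and come only from other objects. The converse holds for pairwise compatibilities and for symmetric compatibilities of any order. It fails at order three: we construct a model with 213 objects and two labels in which a strictly ambiguous labeling is locally asymptotically stable. The same example is a finite game with a fully mixed Nash equilibrium that is locally asymptotically stable under multiplicative weights with every constant step size, which is impossible for the standard continuous-time replicator equation. Nearby orbits converge at rate $O(t^{-1/4})$. In any example of this kind, almost every nearby orbit has non-summable distances to its limit.

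**Keywords:** relaxation labeling, higher-order compatibilities, asymptotic stability, mixed equilibria, multiplicative weights

## 1. Introduction

The relaxation algorithm of Rosenfeld, Hummel and Zucker [1] uses context to remove ambiguity from a labeling. Pelillo [3] related its dynamics to the consistency theory of Hummel and Zucker [2]. For symmetric compatibilities he obtained a Liapunov function from the Baum-Eagon inequality [5]. For arbitrary ones he showed, extending a result of Elfving and Eklundh [4], that every strictly consistent labeling is asymptotically stable. Both results carry over to higher-order compatibilities. They leave open whether any *other* labeling can be asymptotically stable. This matters when the process is used as an associative memory, as proposed in [3].

If an object may support its own labels, such labelings are easy to produce. If support comes only from other objects, there are good reasons to expect none. The model is then a finite game, and its consistent labelings are the Nash equilibria (see [6] for the pairwise case). Under the standard continuous-time replicator equation, an equilibrium is asymptotically stable exactly when it is strict [7–9]. Flokas et al. [10] extended this to continuous-time follow-the-regularized-leader dynamics. Giannou et al. [11] proved a discrete-time stochastic counterpart under assumptions on the observation noise.

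For deterministic finite steps, Bailey and Piliouras [12] showed that multiplicative weights moves away from interior equilibria of zero-sum games. Mixed equilibria can be stabilized by adding auxiliary states to the learning rule (see [14] for recent results). We know of no earlier finite game in which the unmodified rule makes one asymptotically stable.

The main result of this paper is such a game, with third-order interactions only. One fixed model works for the original relaxation formula, for all its versions with a positive constant added to the supports, and for multiplicative weights with any constant step size. Order three is the least possible, and the asymmetry of the model cannot be dispensed with.

The continuous-time obstruction is that volume is conserved in logarithmic coordinates. A finite step changes volume at second order, an effect studied for games by Cheung and Piliouras [13]. We use it to stabilize a planar oscillator with a nonconvex energy. The other 211 coordinates are damped directly. Their contraction must be balanced by an expansion in the plane, which the oscillator is able to absorb. The proof borrows three standard tools: averaging of discretization errors [16], homogeneous Liapunov functions [15], and approximation of polynomials by sigmoids [17].

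Section 2 fixes the setting, and Section 3 proves the restrictions that any example must obey. Section 4 studies two auxiliary systems. Section 5 builds the compatibility model, and Section 6 proves its stability. Section 7 discusses the scope of the result.

## 2. Relaxation Labeling without Self-Support

There are $n$ objects and $m$ labels. A labeling $\bar p$ gives each object $i$ a probability vector $(p_i(\lambda))_\lambda$, and $\mathbb K$ is the set of all labelings. Its vertices are called *unambiguous* and its interior points *strictly ambiguous*. A compatibility model $R$ of order $K\ge2$ defines the supports

$$q_i(\lambda)=\sum_{i_2,\lambda_2}\cdots\sum_{i_K,\lambda_K} r_{i,i_2,\dots,i_K}(\lambda,\lambda_2,\dots,\lambda_K)\,p_{i_2}(\lambda_2)\cdots p_{i_K}(\lambda_K).\tag{1}$$

Throughout, the coefficients are nonnegative and the supports are positive on $\mathbb K$. We also assume that $R$ is *without self-support*: a coefficient vanishes unless $i,i_2,\dots,i_K$ are distinct. Thus $q_i(\lambda)$ is independent of object $i$ and affine in the probability vector of each other object. It is therefore the expected payoff of action $\lambda$ for player $i$ in a finite game.

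Call a function $\psi:(0,\infty)\to\mathbb R$ *admissible* if it is $C^2$ and $\psi'>0$. We study the operator $\mathcal T_\psi$ given by

$$p_i(\lambda):=p_i(\lambda)e^{\psi(q_i(\lambda))}\Big/\sum_\mu p_i(\mu)e^{\psi(q_i(\mu))}.\tag{2}$$

The choice $\psi=\log$ gives the relaxation operator of [1, 3]. The choice $\psi(q)=\log(q+\beta)$ adds a constant $\beta>0$ to the supports. The choice $\psi(q)=\eta q$ gives multiplicative weights (Hedge) with step size $\eta>0$.

Every face of $\mathbb K$ is invariant. A labeling is fixed exactly when, at each object, all labels of positive probability have equal support. It is *consistent* if these labels also have maximal support. It is *strictly consistent* if it is unambiguous and each chosen label has strictly more support than the other labels of its object.

A fixed point is *stable* if orbits starting sufficiently near it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, all orbits starting sufficiently near it converge to it.

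Following [3], we call $R$ *symmetric* if its coefficients are invariant under cyclic permutations of the $K$ object-label pairs. In that case the average local consistency $A(\bar p)=\sum_{i,\lambda}p_i(\lambda)q_i(\lambda)$ satisfies [3, 5]

$$A(\mathcal T_{\log}\bar p)>A(\bar p)\quad\text{unless }\bar p\text{ is fixed}.\tag{3}$$

Excluding self-support is what makes our question nontrivial. A single object with self-compatibility matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ has the fixed point $(1/2,1/2)$, at which $\mathcal T_{\log}$ has derivative $2/3$.

## 3. Stability and Strict Consistency

The arguments in this section adapt trace and volume arguments familiar from evolutionary game theory [7, 8].

**Lemma 3.1.** *Let $\psi$ be admissible, and let $\bar p^*$ be a stable fixed point in the relative interior of a face of dimension $d\ge1$. Then all eigenvalues of the Jacobian at $\bar p^*$ of $\mathcal T_\psi$, restricted to that face, equal $1$.*

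**Proof:** For each object choose a label $\lambda_i$ with $p_i^*(\lambda_i)>0$. As coordinates on the face use $\log(p_i(\lambda)/p_i(\lambda_i))$, where $\lambda$ ranges over the other labels of positive probability. One iteration adds

$$\psi(q_i(\lambda))-\psi(q_i(\lambda_i))\tag{4}$$

to this coordinate. Since (4) is independent of object $i$, the Jacobian has ones on its diagonal. Its eigenvalues therefore sum to $d$. Stability places them in the closed unit disc, so each equals $1$. □

**Theorem 3.2.** *Let $R$ be without self-support. Suppose that $K=2$ and $\psi$ is admissible, or that $R$ is symmetric and $\psi=\log$. Then a labeling is asymptotically stable if and only if it is strictly consistent.*

**Proof:** Near a strictly consistent labeling with chosen labels $\lambda_i$, each ratio $p_i(\lambda)/p_i(\lambda_i)$ with $\lambda\ne\lambda_i$ is multiplied at every step by at most a fixed number less than $1$. This gives the sufficiency known from [3].

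Conversely, let $\bar p^*$ be asymptotically stable. Suppose first that it is unambiguous, and consider the edge on which object $i$ alone moves weight from $\lambda_i$ to $\lambda$. The supports of $i$ are constant on this edge, so attraction requires $q_i(\lambda)<q_i(\lambda_i)$. Hence $\bar p^*$ is strictly consistent.

Now suppose that $\bar p^*$ is interior to a face of positive dimension. If $K=2$, Lemma 3.1 gives a nonzero direction in that face along which all the expressions (4) have zero derivative. The two supports in (4) are equal at $\bar p^*$, so the differences $q_i(\lambda)-q_i(\lambda_i)$ also have zero derivative in this direction. Being linear, they vanish on a segment through $\bar p^*$. This segment consists of fixed points, which contradicts attraction.

In the symmetric case, attraction and (3) make $\bar p^*$ a strict local maximum of $A$. But $A$ is affine in the probability vector of each object, and one of these vectors can be moved in two opposite directions. This is again a contradiction. □

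Strictly consistent labelings attract at a geometric rate [4]. Strictly ambiguous ones cannot, whatever the order.

**Proposition 3.3.** *Let $R$ be without self-support, let $\psi$ be admissible, and let $\bar p^*$ be strictly ambiguous and asymptotically stable. Then $\sum_t\|\mathcal T_\psi^t\bar p-\bar p^*\|=\infty$ for almost every $\bar p$ near $\bar p^*$.*

**Proof:** By Lemma 3.1 the Jacobian determinant at $\bar p^*$ is $1$. On some neighborhood, therefore, $\mathcal T_\psi$ is injective and has determinant at least $\exp(-C\|\bar p-\bar p^*\|)$. Choose a compact neighborhood $U$ whose orbits stay there and converge to $\bar p^*$. By stability and compactness the convergence is uniform on $U$.

Let $E_N\subset U$ be the set on which the sum is at most $N$. Then $\operatorname{vol}(\mathcal T_\psi^tE_N)\ge e^{-CN}\operatorname{vol}(E_N)$ for all $t$. The left side tends to zero, so every $E_N$ is a null set. □

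## 4. Two Auxiliary Systems

Our first system is a conservative oscillator that loses energy when followed in finite steps. For $y=(y_1,y_2)\in\mathbb R^2$ put

$$a=\frac{1-10^{-6}}8,\qquad H(y)=\frac{y_1^4+y_2^4-a(y_1+y_2)^4}{4},\qquad X=(\partial_2H,\,-\partial_1H).\tag{5}$$

**Lemma 4.1.** *The form $H$ is positive definite. For every $\eta>0$ and integer $k\ge2$, there are a $C^1$ function $V_1$ and a constant $\alpha>0$ such that, near $y=0$,*

$$V_1=H^k+O(|y|^{4k+2}),\qquad \nabla V_1=O(|y|^{4k-1}),$$

$$V_1(y+\eta X(y))-V_1(y)\le-\alpha|y|^{4k+4}.$$

**Proof:** The substitution $y_1=10^{3/2}\xi+\zeta$, $y_2=10^{3/2}\xi-\zeta$ turns $2H$ into

$$h=\xi^4+6000\,\xi^2\zeta^2+\zeta^4,$$

which is positive definite. We first show that

$$\int_{H\le1}\det\nabla^2H<0.\tag{6}$$

The sign of this integral is unaffected by linear changes of variables and by positive multiples of $H$, so we may work with $h$. In polar coordinates,

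$$h=r^4\gamma,\qquad \det\nabla^2h=24r^4(9003-3003\gamma),$$

where $\gamma=1+M\sin^22\theta$ and $M=1499.5$. Consequently

$$\int_{h\le1}\det\nabla^2h=16(9003\,Q_3-3003\,Q_1),\qquad Q_j=\int_0^{\pi/2}(1+M\sin^2\theta)^{-j/2}\,d\theta.$$

The bounds $2\theta/\pi\le\sin\theta\le\theta$ give

$$\sqrt M\,Q_3\le\pi/2<1.58,\qquad \sqrt M\,Q_1\ge\log(\pi\sqrt M)>4.75.$$

Hence $Q_1>3Q_3$, and (6) follows.

Let $S=\frac12X^T(\nabla^2H)X$, a form of degree 8. Since $X\cdot\nabla H=0$,

$$H(y+\eta X)=H+\eta^2S+O(|y|^{10}).$$

Differentiating $X\cdot\nabla H=0$ along $X$ gives $2S=-\nabla H\cdot(DX)X$. Also, $\operatorname{div}X=0$ implies

$$\operatorname{div}((DX)X)=\operatorname{tr}((DX)^2)=-2\det\nabla^2H.$$

The curve $H=1$ is a periodic orbit of $X$, traversed at speed $|\nabla H|$. The divergence theorem therefore yields

$$\oint_{H=1}S\,dt=\int_{H\le1}\det\nabla^2H<0.$$

Write $-\sigma$ for the time average of $S$ on this orbit, so that $\sigma>0$. There is a smooth function $B$ on the orbit whose derivative along $X$ is $-(S+\sigma)$. Extend $B$ to be positively homogeneous of degree 6. Then $X\cdot\nabla B=-S-\sigma H^2$ everywhere.

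Take $V_1=H^k+k\eta H^{k-1}B$. The first two estimates follow from homogeneity. Taylor's formula gives

$$V_1(y+\eta X)-V_1(y)=-k\eta^2\sigma H^{k+1}+O(|y|^{4k+6}),$$

which proves the third. □

The second system is a damped chain with state $w=(x,v,c_0,c_1,b_1,\dots,c_L,b_L)$. With $c_{L+1}=0$ and $1\le l\le L$, its equations $\dot w=F(w)$ are

$$\begin{aligned}
\dot x&=v,\qquad \dot v=c_0,\\
\dot c_0&=c_1-5x^2c_0-8xv^2-9x^4v-x^7,\\
\dot c_l&=b_l-2x^2c_l,\\
\dot b_l&=c_{l+1}+(2xv-x^4)c_l.
\end{aligned}\tag{7}$$

Only the $c$-variables appear in their own equations, and the $b$-variables appear only with constant coefficients. These two features will allow a third-order realization.

Give the coordinates $w_i$ the following weights $d_i$:

| coordinate | $x$ | $v$ | $c_0$ | $c_l\ (l\ge1)$ | $b_l$ |
|---|---|---|---|---|---|
| weight | $2$ | $6$ | $10$ | $8l+6$ | $8l+10$ |

A function has *weighted degree* $d$ if the substitution $w_i\mapsto s^{d_i}w_i$, for $s>0$, multiplies it by $s^d$. Each $F_i$ has weighted degree $d_i+4$. Put $|w|_*=\max_i|w_i|^{1/d_i}$.

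We use the following case of Rosier's converse Liapunov theorem.

**Theorem 4.2 (Rosier [15]).** *Let $F$ be a continuous vector field whose components have weighted degrees $d_i+\tau$, with $d_i>0$ and $\tau>0$. Suppose that the origin is asymptotically stable for $\dot w=F(w)$. For every $d>2\max_i d_i$, there is a positive definite $C^2$ function $V$ of weighted degree $d$ with $\nabla V\cdot F<0$ away from the origin.*

**Lemma 4.3.** *For system (7) and every sufficiently large integer $k$, there are a positive definite $C^2$ function $V_2$ of weighted degree $4k$ and a constant $\alpha'>0$ such that $\nabla V_2\cdot F\le-\alpha'|w|_*^{4k+4}$.*

**Proof:** Make the invertible triangular substitution

$$u_0=x,\quad u_1=v+x^3,\quad u_2=c_0+4x^2v+x^5,\quad u_{2l+1}=c_l,\quad u_{2l+2}=b_l-x^2c_l\quad(l\ge1).$$

Direct differentiation turns (7) into

$$\dot u_j=u_{j+1}-u_0^2u_j\quad(0\le j\le2L+2),\qquad u_{2L+3}=0.$$

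With $P(t)=\sum_ju_j(0)t^j/j!$, the solution is

$$u_j(t)=P^{(j)}(t)\Big(1+2\int_0^tP(s)^2\,ds\Big)^{-1/2}.$$

All norms on polynomials of degree at most $2L+2$ are equivalent. Rescaling $[0,t]$ to $[0,1]$ thus gives

$$|P^{(j)}(t)|^2\le Ct^{-2j-1}\int_0^tP(s)^2\,ds.$$

Hence $|u_j(t)|\le C't^{-j-1/2}$, with $C'$ independent of the initial point. Together with continuous dependence on bounded time intervals, this proves asymptotic stability.

Now apply Theorem 4.2. The function $\nabla V_2\cdot F$ has weighted degree $4k+4$ and is negative on the compact set $|w|_*=1$, which gives the stated bound. □

## 5. A Third-Order Compatibility Model

We now take $m=2$ and $L=104$. The objects are of two kinds.

- There are six *groups* of 18 objects $(g,j)$, with $1\le g\le6$ and $1\le j\le18$. Object $(g,1)$ is the *leader* of its group, and the others are *followers*.
- There are 105 *twins*, indexed by $l=0,\dots,104$. They belong to no group and will track the leader $(1,1)$.

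Thus $n=213$. Write $p_i$ for $p_i(1)$. The labeling to be stabilized is

$$p^*_{g,j}=\frac j{j+1},\qquad p_l^*=\frac12.\tag{8}$$

Let $z_i$ be the log-odds $\log(p_i/(1-p_i))$ minus its value at $\bar p^*$. Then $p_{g,j}=\sigma_j(z_{g,j})$ and $p_l=\sigma_1(z_l)$, where $\sigma_j(s)=je^s/(1+je^s)$.

Put $y_g=z_{g,1}$, and define

$$x=y_4,\quad v=y_6,\quad c_l=z_l-y_1,\quad b_1=y_1+y_2+y_3,\quad b_2=y_5-y_4-y_6.\tag{9}$$

Number the 102 followers from 3 to 104 in any order. If $(g,j)$ has number $l$, put $b_l=z_{g,j}-y_g$. The vectors $y=(y_1,y_2)$ and $w$ together form a system of linear coordinates for $z$.

All estimates below refer to small values of

$$\rho=\max(|y|,|w|_*).$$

In particular, $y_1,y_2,y_3=O(\rho)$ and $y_4,y_5,y_6=O(\rho^2)$. Also $z_{g,j}-y_g=O(\rho^{34})$ for every follower.

The purpose of a group is to make powers of $y_g$ available as *affine* functions of probabilities.

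**Lemma 5.1.** *For every polynomial $\phi$ there is an affine function $[\phi]_g$ of the probabilities in group $g$ such that*

$$[\phi]_g=\phi(y_g)+\begin{cases}O(\rho^{19}),&g\le3,\\ O(\rho^{34}),&g\ge4.\end{cases}\tag{10}$$

*For $g\ge4$ it can be chosen to omit any one prescribed follower.*

**Proof:** Take $N$ distinct indices $j$ and put $\tau=e^s$. By partial fractions, the span of $1$ and the corresponding functions $\sigma_j$ consists of all quotients $P(\tau)/\prod_j(1+j\tau)$ with $\deg P\le N$. This space has dimension $N+1$, and no nonzero member vanishes to order $N+1$ at $s=0$. It therefore contains a function equal to $\phi(s)+O(s^{N+1})$.

Evaluate this function at $s=y_g$ and replace each $\sigma_j(y_g)$ by $p_{g,j}$. The replacement costs $O(\rho^{34})$. Taking $N=18$ proves (10), and for $g\ge4$ already $N=17$ suffices. □

We next define polynomials in the probabilities that approximate the chain coordinates:

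$$\hat c_l=4(p_l-p_{1,1})\quad(0\le l\le104),\qquad \hat c_{105}=0,\qquad \hat v=[s]_6,$$

$$\hat b_1=[s]_1+[s]_2+[s]_3,\qquad \hat b_2=[s]_5-[s]_4-[s]_6.$$

For the follower $(g,j)$ with number $l$, set

$$\hat b_l=\frac{2(j+1)}j\Big(p_{g,j}(1-p_{g,1})-j\,p_{g,1}(1-p_{g,j})\Big)=\frac{2(j+1)(e^{z_{g,j}}-e^{y_g})}{(1+je^{z_{g,j}})(1+e^{y_g})}.$$

These polynomials satisfy

$$\begin{gathered}
\hat c_l=c_l(1+O(\rho)),\qquad \hat b_l=b_l(1+O(\rho))\quad(l\ge3),\\
\hat b_1=b_1+O(\rho^{19}),\qquad \hat b_2=b_2+O(\rho^{34}),
\end{gathered}\tag{11}$$

where the estimate for $\hat c_l$ holds for every $l$.

Let $\kappa_0=5$ and $\kappa_l=2$ for $l\ge1$. The remaining building blocks are

$$\begin{aligned}
G_1&=[s^3]_1,\qquad G_2=[s^3]_2,\qquad G_3=-a[s^3]_3,\\
\Gamma&=[s^2]_4,\qquad W=[s^2]_5-[s^2]_4,\qquad D=\Gamma\sum_{l=0}^{104}\kappa_l(4p_l-2),\\
J_0&=\hat c_1-(4W+9[s^4]_4)\,\hat v-[s^7]_4,\\
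J_l&=\hat b_l,\qquad I_l=\hat c_{l+1}+(W-[s^4]_4)\,\hat c_l\qquad(1\le l\le104).
\end{aligned}$$

If follower number $l$ belongs to group 4 or 5, the brackets used in $I_l$, including those inside $W$, are chosen to omit that follower.

Assign two polynomials $f_i^+$ and $f_i^-$ to every object as follows. All of them vanish at $\bar p^*$.

| object | $f^+$ | $f^-$ |
|---|---|---|
| leader 1 | $G_2+D$ | $G_3$ |
| leader 2 | $G_3$ | $G_1$ |
| leader 3 | $G_1+I_1$ | $G_2+D$ |
| leader 4 | $\hat v$ | $0$ |
| leader 5 | $\hat v$ | $-\hat c_0$ |
| leader 6 | $-I_2$ | $-\hat c_0$ |
| follower number $l$ | its leader's $f^+$, plus $I_l$ | its leader's $f^-$ |
| twin $l$ | $G_2+D-\kappa_l\Gamma\hat c_l+J_l$ | $G_3$ |

**Proposition 5.2.** *There are a constant $C_0>0$ and a third-order model $R$ without self-support, positive on all triples of distinct objects, such that*

$$q_i(1)=C_0+f_i^+,\qquad q_i(2)=C_0+f_i^-.$$

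**Proof:** Every product in the construction has two affine factors that involve disjoint sets of objects. Hence each $f_i^\pm$ has degree at most two and is affine in each variable.

We check that $f_i^\pm$ does not involve $p_i$. The polynomial $D$ uses only group 4 and the twins. Each $I_l$ uses only groups 4 and 5, the twins, and the leader $(1,1)$. It follows from the table that the polynomials of a leader use no member of its group. A follower adds $I_l$, which omits that follower. For twin $l$, the variable $p_l$ cancels in $D-\kappa_l\Gamma\hat c_l$ and does not occur in $J_l$.

Each $f_i^\pm$ can therefore be written as $\sum h_{jk}(p_j,p_k)$, summed over ordered pairs of distinct objects other than $i$, with $h_{jk}$ affine in each argument. Taking the four values of $h_{jk}$ on $\{0,1\}^2$ as coefficients puts this sum in the form (1). Finally, add one large constant to all coefficients on triples of distinct objects. This makes them positive and adds the same constant $C_0$ to every support. □

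## 6. A Strictly Ambiguous Labeling Can Be a Local Attractor

Fix an admissible $\psi$, and put $\Psi(f)=\psi(C_0+f)-\psi(C_0)$ and $\eta=\psi'(C_0)>0$. Writing $\Delta$ for the change in one iteration, rule (2) becomes

$$\Delta z_i=\Psi(f_i^+)-\Psi(f_i^-).\tag{12}$$

We first show that this reproduces the two systems of Section 4, up to controlled errors.

**Lemma 6.1.** *For the model of Proposition 5.2,*

$$\Delta y=\eta X(y)+O(x^2\rho)+O(\rho^6),\qquad \Delta w_i=\eta F_i(w)+O(\rho^{d_i+5}).\tag{13}$$

**Proof:** Since $\Psi$ is $C^2$, whenever $f,e=O(\rho)$ we have

$$\Psi(f)=\eta f+O(f^2),\qquad \Psi(f+e)-\Psi(f)=\eta e\,(1+O(\rho)).\tag{14}$$

Use (10), together with $y_3=b_1-y_1-y_2$ and $y_5=x+v+b_2$. Up to errors $O(\rho^{19})$, we get

$$G_1=y_1^3,\qquad G_2=y_2^3,\qquad G_3=a(y_1+y_2)^3.$$

We also get

$$\Gamma=x^2+O(\rho^{34}),\qquad W=2xv+O(\rho^{12}),\qquad D=O(x^2\rho)+O(\rho^{35}).$$

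The first two rows of the table now give the formula for $\Delta y$.

For the chain, the definitions of the coordinates and (12) give the following *exact* identities:

$$\begin{aligned}
\Delta x&=\Psi(\hat v),\\
\Delta v&=\Psi(-I_2)-\Psi(-\hat c_0),\\
\Delta c_l&=\Psi(G_2+D+J_l-\kappa_l\Gamma\hat c_l)-\Psi(G_2+D),\\
\Delta b_1&=\Psi(G_1+I_1)-\Psi(G_1),\\
\Delta b_2&=\Psi(0)-\Psi(-I_2),\\
\Delta b_l&=\Psi(f^++I_l)-\Psi(f^+)\qquad(l\ge3).
\end{aligned}$$

In the last line, $f^+$ belongs to the leader of follower number $l$.

By (14), the increments of $x$, $v$, $c_l$ and $b_l$ are $\eta(1+O(\rho))$ times $\hat v$, $\hat c_0-I_2$, $J_l-\kappa_l\Gamma\hat c_l$ and $I_l$, respectively. By (10), (11) and the estimates for $\Gamma$ and $W$,

$$\begin{aligned}
\hat v&=v+O(\rho^{7}),\\
\hat c_0-I_2&=c_0+O(\rho^{11}),\\
J_0-5\Gamma\hat c_0&=c_1-5x^2c_0-8xv^2-9x^4v-x^7+O(\rho^{15}),\\
J_l-2\Gamma\hat c_l&=b_l-2x^2c_l+O(\rho^{8l+11})\qquad(l\ge1),\\
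I_l&=c_{l+1}+(2xv-x^4)c_l+O(\rho^{8l+15})\qquad(l\ge1).
\end{aligned}$$

Each right side is $F_i(w)+O(\rho^{d_i+5})$. Since $F_i(w)=O(\rho^{d_i+4})$, the factor $1+O(\rho)$ preserves this error bound. □

We can now prove the main result.

**Theorem 6.2.** *There is a third-order compatibility model without self-support, on 213 objects with two labels, for which the strictly ambiguous labeling (8) is consistent and is asymptotically stable under $\mathcal T_\psi$ for every admissible $\psi$. For starting points in a neighborhood that may depend on $\psi$,*

$$\|\mathcal T_\psi^t\bar p-\bar p^*\|=O(t^{-1/4}).$$

*In particular, this holds for the Rosenfeld-Hummel-Zucker operator and for multiplicative weights with any constant step size.*

**Proof:** Take the model of Proposition 5.2, which does not depend on $\psi$. At $\bar p^*$ all supports equal $C_0$, so $\bar p^*$ is consistent and fixed.

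Choose $k$ as in Lemma 4.3, and let $V_1$ and $V_2$ be the functions of Lemmas 4.1 and 4.3. Below, $\alpha_j$ and $C_j$ denote positive constants.

By homogeneity,

$$\partial_iV_2=O(\rho^{4k-d_i}),\qquad \partial_i\partial_jV_2=O(\rho^{4k-d_i-d_j}).$$

These bounds hold along the whole step, because $\Delta w_i=O(\rho^{d_i+4})$. Taylor's formula, (13) and Lemma 4.3 give

$$\Delta V_2\le-\alpha_1|w|_*^{4k+4}+O(\rho^{4k+5}).\tag{15}$$

For $V_1$, compare the actual step with $y\mapsto y+\eta X(y)$. Lemma 4.1, (13) and the bound $x^2\le|w|_*^4$ give

$$\Delta V_1\le-\alpha_2|y|^{4k+4}+C_1|w|_*^4\rho^{4k}+O(\rho^{4k+5}).$$

Since $\rho^{4k}\le|y|^{4k}+|w|_*^{4k}$, Young's inequality yields

$$\Delta V_1\le-\tfrac12\alpha_2|y|^{4k+4}+C_2|w|_*^{4k+4}+O(\rho^{4k+5}).\tag{16}$$

Put $V=V_2+\varepsilon V_1$ with $\varepsilon=\alpha_1/(2C_2)$. On some neighborhood $\rho\le\rho_0$, the function $V$ lies between two positive multiples of $\rho^{4k}$. By (15) and (16), after decreasing $\rho_0$,

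$$\Delta V\le-\alpha_3\rho^{4k+4}\le-\alpha_4V^{1+1/k}.\tag{17}$$

The compact sets $N_\delta=\{\rho\le\rho_0,\ V\le\delta\}$ form a neighborhood basis at $\bar p^*$. For small $\delta$, continuity places the image of $N_\delta$ in $\{\rho<\rho_0\}$. Inequality (17) then places it in the interior of $N_\delta$. This proves stability.

Along an orbit in $N_\delta$, (17) shows that $V^{-1/k}$ increases by at least $\alpha_4/k$ at each step, unless the orbit reaches $\bar p^*$. Thus $V=O(t^{-k})$ and $\rho=O(t^{-1/4})$. The distance to $\bar p^*$ is $O(\rho)$, which completes the proof. □

By Lemma 3.1, any example of this kind has a degenerate linearization. The resulting failure to remove ambiguity nevertheless survives perturbation.

**Corollary 6.3.** *Fix an admissible $\psi$ and a neighborhood $U$ of $\bar p^*$ in the interior of $\mathbb K$. There is a compact neighborhood $N\subset U$ of $\bar p^*$ that $\mathcal T_\psi$ maps into its own interior, for every third-order model without self-support whose coefficients are sufficiently close to those of $R$.*

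**Proof:** Take $N=N_\delta$ with $\delta$ small. For $R$, the image of $N$ is a compact subset of its interior. This persists under small changes of the coefficients, since $\mathcal T_\psi$ depends on them continuously, uniformly on $N$. □

## 7. Summary and Discussion

For models with positive supports and no self-support, Pelillo's sufficient condition for asymptotic stability is also necessary when the compatibilities are pairwise or symmetric. It ceases to be necessary for asymmetric compatibilities of order three. An associative memory built from such compatibilities can therefore have stable states in which every object remains undecided. Checking the unambiguous labelings will not reveal them.

For learning in games, the example separates multiplicative weights from its continuous-time limit. The standard replicator equation $\dot z_i=q_i(1)-q_i(2)$ has zero divergence, so it has no asymptotically stable interior point. Yet in one fixed game its Euler discretization, which is multiplicative weights, has such a point for every positive step size. By Corollary 6.3, for each step size there is also an open set of third-order games with an interior trapping region.

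These results are local, and we have given no useful estimate of the basin of attraction. The order three is optimal, but no attempt was made to minimize the number of objects. The best possible rate of attraction also remains open: the example achieves $O(t^{-1/4})$, while Proposition 3.3 excludes every summable rate.
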